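# Reachability Analysis of the Closed-Loop Flow Map for LTV Systems With Two Controllable States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which diffeomorphisms are terminal flow maps of a linear time-varying (LTV) system under nonlinear state feedback, when the controllability Gramian has rank two. The state dimension is arbitrary, and the coefficients are only piecewise continuous. We first find the exact reachable set whenever the input directions, with the drift removed, do not reduce to a finite sequence of fixed lines. For the double integrator, an orientation-preserving diffeomorphism is reachable if and only if the rotation angle of its Jacobian is bounded above. For every rank-two system, we then show that a diffeomorphism compatible with the uncontrollable dynamics is exactly reachable on all compact sets if and only if its Jacobians are reachable state transition matrices, with gains continuous in the base point on each ball. This equivalence fails for some system of each higher rank. Finally, an orientation-preserving diffeomorphism of the plane is a finite composition of diffeomorphic gradients of convex functions if and only if its rotation angle is bounded. The least number of factors is comparable to one plus the oscillation of that angle.

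## I. Introduction

We are concerned with the system
$$\dot x(t)=A(t)x(t)+B(t)u(t),\qquad 0\le t\le T,\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. A linear feedback $u=K(t)x$ moves all initial states by the state transition matrix, which solves
$$\dot\Phi=[A(t)+B(t)K(t)]\Phi,\qquad \Phi(0)=I_n.\tag{2}$$
A nonlinear feedback $u=u(t,x)$ moves them by a diffeomorphism, the closed-loop flow map. In his work on the Liouville equation, Brockett [1] asked which matrices and which diffeomorphisms arise in this way.

For a controllable time-invariant system, Abdelgalil and Georgiou [2] proved that every matrix of positive determinant is reachable in any time. They used Ballantine's theorem that such a matrix is a product of five symmetric positive definite matrices [3]. Liu, Zhang, and Tsiotras [4] found the reachable set of (2) for LTV systems, controllable or not, provided that $[0,T]$ splits into five subintervals whose Gramians have the rank of the full Gramian.

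For diffeomorphisms, the exact results we know of for (1) are sufficient conditions. After normalization by the Gramian, the target may be close to the identity [1], [2], the gradient of a convex function [5], [6], or a monotone map [7]. Compositions of such maps can also be used. Agrachev and Caponigro [8] obtained exact controllability for bracket-generating systems on compact manifolds, but without drift. Beauchard and Pozzoli [9] treat drift and obtain approximate controllability. Abdelgalil and Georgiou [10] recently showed that, on a compact manifold, every diffeomorphism isotopic to the identity is a finite composition of optimal transport maps.

The linear and nonlinear problems are linked, because the Jacobian of a flow map solves (2) along each trajectory. This suggests two questions. a) Is the reachability of these Jacobians the only obstruction on compact sets? b) What more is needed to reach a map on the whole state space? We address both when the Gramian has rank two.

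Our *contributions* are threefold. First, we determine the global reachable set for every such system that has infinitely many input phases, in the sense of Section III. This includes all controllable planar time-invariant systems. For finitely many phases, we give necessary and sufficient bounds that differ asymptotically by a factor of two. Second, we answer a) affirmatively for every rank-two system, and we show that the answer can be negative in each higher rank. Third, we characterize the diffeomorphisms of the plane that have a nonlinear Ballantine factorization, and we find its length up to absolute constants. The same condition characterizes finite compositions of smooth maps that change one coordinate at a time. Ulam's related approximation problem for homeomorphisms was studied by Eggleston [11].

The basic device is due to Smale [12]: deform the angle of a nonvanishing planar vector field, and integrate the result using Poincaré–Bendixson theory. We also use the leaf space of Haefliger and Reeb [13]. Our necessary conditions are a form of the classical Sturm–Prüfer angle argument. Moser's interpolation of twist maps by flows [14] is a precursor of the result for the double integrator. The main work here is to fit the angle fields to the input directions of a given system, while keeping every intermediate map a diffeomorphism of the whole space. No growth condition is imposed on the target.

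Section II states the problems and Section III the results. Section IV develops the tools. Sections V–VII prove the three theorems, Section VIII gives examples, and Section IX concludes. The longer auxiliary proofs are in the Appendix.

## II. Problem Formulation

The matrices $A(t)$ and $B(t)$ are piecewise continuous, with one-sided limits. All diffeomorphisms are of class $C^\infty$.

A feedback $u(t,x)$ is *admissible* if it satisfies two conditions. On each interval of some finite partition of $[0,T]$, it is jointly continuous up to the endpoints, together with all its $x$-derivatives. Also, every closed-loop solution, from any initial time and state, exists on all of $[0,T]$. The flow map $X_t:x(0)\mapsto x(t)$ is then an orientation-preserving diffeomorphism.

An orientation-preserving diffeomorphism $F$ of $\mathbb R^n$ is *reachable* if $X_T=F$ for some admissible feedback. It is *reachable on a set* if some admissible feedback gives $X_T=F$ on that set.

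**Problem 1.** Find the set of reachable diffeomorphisms.

We say that $F$ passes the *Jacobian test* if, for every closed ball, there are gains $K(t;x)$ that steer (2) to the Jacobian of $F$ at $x$, for each $x$ in the ball. The gains must be jointly continuous in $(t,x)$ on each interval of some finite partition of $[0,T]$.

**Problem 2.** Decide whether a diffeomorphism that passes the Jacobian test is reachable on every compact set.

A *Brenier map* is a diffeomorphism whose Jacobian is everywhere symmetric positive definite. It is the gradient of a convex function, and the linear Brenier maps are Ballantine's factors.

**Problem 3.** Find which diffeomorphisms are finite compositions of Brenier maps, and how many factors are needed.

We treat Problems 1 and 2 for Gramians of rank two, and Problem 3 in the plane.

## III. Main Results

Let $\Phi_A$ be the state transition matrix of $A$, and let
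$$H(T,0)=\int_0^T\Phi_A(0,t)B(t)B(t)^{\mathsf T}\Phi_A(0,t)^{\mathsf T}\,dt .$$

**Assumption 1.** $\operatorname{rank}H(T,0)=2$.

Choose an orthogonal matrix $U$ whose first two columns span the range of $H(T,0)$. In the coordinates $(y,z)=U^{\mathsf T}\Phi_A(0,t)x\in\mathbb R^2\times\mathbb R^{n-2}$, the system is
$$\dot y=\hat B(t)u,\qquad \dot z=0,\tag{3}$$
where $\hat B(t)$ consists of the first two rows of $U^{\mathsf T}\Phi_A(0,t)B(t)$.

Let $\mathcal G$ be the set of smooth maps $f:\mathbb R^n\to\mathbb R^2$ such that each $f(\cdot,z)$ is an orientation-preserving diffeomorphism of $\mathbb R^2$. Composition, inversion, and the derivative $D$ refer to $y$, with $z$ fixed. We call $F$ *compatible* if
$$U^{\mathsf T}\Phi_A(0,T)F\big(U(y,z)\big)=\big(f(y,z),z\big)\quad\text{for some } f\in\mathcal G .$$
By (3), this is necessary for reachability on every compact set.

*Rotation of the target.* Let $R_\theta$ be the counterclockwise rotation by $\theta$. The polar decomposition $Df=R_{\theta_f}P$, with $P\succ0$, defines a smooth *rotation angle* $\theta_f:\mathbb R^n\to\mathbb R$. Its branches differ by constants in $2\pi\mathbb Z$. Put $\operatorname{osc}\theta_f=\sup\theta_f-\inf\theta_f$.

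Let $c(\gamma)$ be the row $(\cos\gamma,\sin\gamma)$. A positive definite matrix turns each vector by less than $\pi/2$. Thus, for each branch of $\theta_f$, the row $c(\gamma)Df$ has a unique smooth argument $a_f(\gamma):\mathbb R^n\to\mathbb R$ with
$$|a_f(\gamma)-\gamma+\theta_f|<\pi/2.\tag{4}$$
Since $\det Df>0$,
$$0<\gamma'-\gamma<\pi\quad\Longrightarrow\quad 0<a_f(\gamma')-a_f(\gamma)<\pi.\tag{5}$$
For suitable branches, the chain rule, (4), and the polar decomposition give
$$|\theta_{g\circ f}-\theta_g\circ f-\theta_f|<3\pi/2,\qquad \theta_{f^{-1}}\circ f=-\theta_f.\tag{6}$$

*Rotation of the input.* A *chain* consists of continuity times $\tau_1<\tau_2<\cdots$ of $\hat B$ in $(0,T)$ and real numbers $\gamma_1,\gamma_2,\dots$ such that, with $c_i=c(\gamma_i)$,
$$\ker c_i\subseteq\operatorname{range}\hat B(\tau_i),\qquad \Delta_i\triangleq\gamma_{i+1}-\gamma_i\in(0,\pi).$$
So a chain records a succession of available input lines, each different from the previous one. Taking suprema over finite chains, with $k$ the number of times in the chain, define
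$$\nu=\sup k,\qquad \Theta^+=\sup\sum_{i<k}\Delta_i,\qquad \Theta^-=\sup\sum_{i<k}(\pi-\Delta_i).$$
We call $\nu$ the number of *input phases*. Assumption 1 gives $\nu\ge2$. Moreover, $\nu=\infty$ if and only if at least one of $\Theta^\pm$ is infinite.

**Theorem 1.** *Let Assumption 1 hold, and let $F$ be compatible.*

*a) Suppose $\nu=\infty$. Then exactly one of the following cases occurs.*

- *$\Theta^+=\Theta^-=\infty$, and $F$ is reachable.*
- *$\Theta^+<\infty$, and $F$ is reachable if and only if $\theta_f$ is bounded above.*
- *$\Theta^-<\infty$, and $F$ is reachable if and only if $\theta_f$ is bounded below.*

*b) Suppose $\nu<\infty$. If $F$ is reachable, then $\operatorname{osc}\theta_f\le\nu\pi$. If $\operatorname{osc}\theta_f\le(\nu/2-5)\pi$, then $F$ is reachable.*

**Corollary 1.** *Let $(A,b)$ be a constant controllable pair with two states and one input, and let $T>0$. An orientation-preserving diffeomorphism $F$ of $\mathbb R^2$ is reachable if and only if $\det[Ab\ \ b]\,\theta_F$ is bounded above. The feedback can be chosen smooth in $(t,x)$.*

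In particular, this describes all time-$T$ maps of smooth scalar equations $\ddot q=u(t,q,\dot q)$ whose solutions exist throughout $[0,T]$. They are exactly the orientation-preserving diffeomorphisms with $\sup\theta_F<\infty$.

**Theorem 2.** *Let Assumption 1 hold, and let $F$ be compatible. If $\nu<\infty$, fix a chain of length $\nu$. The following are equivalent.*

*i) $F$ is reachable on every compact set.*

*ii) $F$ passes the Jacobian test.*

*iii) Either $\nu=\infty$, or some branch of $a_f$ satisfies*
$$0<a_f(\gamma_\nu)-\gamma_1<(\nu-1)\pi\quad\text{on }\mathbb R^n.\tag{7}$$

*If $F$ is affine outside a compact set, these conditions are also equivalent to the reachability of $F$.*

Section VIII shows that ii) need not imply i) in rank three or more. It also shows that the last assertion fails without a hypothesis at infinity.

**Theorem 3.** *An orientation-preserving diffeomorphism $f$ of $\mathbb R^2$ is a finite composition of Brenier maps if and only if $\theta_f$ is bounded. In that case, the least number $N\ge1$ of factors satisfies*
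$$\frac{\operatorname{osc}\theta_f}{\pi}-1\le N\le 40\operatorname{osc}\theta_f+660 .$$

**Corollary 2.** *For an orientation-preserving diffeomorphism $f$ of $\mathbb R^2$, the following are equivalent.*

*i) $\theta_f$ is bounded.*

*ii) $f$ is a finite composition of Brenier maps.*

*iii) $f$ is a finite composition of orientation-preserving diffeomorphisms that each change only one coordinate.*

*iv) Both $f$ and $f^{-1}$ are reachable for the double integrator.*

## IV. Slides and Angle Fields

This section reduces the design of a feedback to the choice of a sequence of real-valued functions. We say that $g\in\mathcal G$ is *realized* on an interval if it is the flow map of (3) over that interval for an admissible feedback. Maps realized on successive intervals compose, and $u=0$ realizes the identity.

A *slide along* $\ker c$ is a map $g\in\mathcal G$ with $c\,g(y,z)=cy$. If $b$ spans $\ker c$, then $g=y+h(y,z)b$ for a scalar function $h$, and $\det Dg=1+Dh\,b>0$.

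**Lemma 1.** *Let $\tau\in[t_0,t_1)$ be a continuity time of $\hat B$, and let $0\ne b\in\operatorname{range}\hat B(\tau)$. A slide $g$ along $\mathbb Rb$ is realized on $[t_0,t_1]$ if either*

*a) $\operatorname{range}\hat B(t)\subseteq\mathbb Rb$ at all continuity times in $(t_0,t_1)$, or*

*b) $Dg$ and $(Dg)^{-1}$ are bounded on $\mathbb R^n$.*

*The feedback can be chosen continuous in $t$, zero for $t$ near $t_0$ and $t_1$, and zero at the fixed points of $g$.*

*Proof.* For a smooth input $v$ with compact support in $(t_0,t_1)$, put
$$w(t)=\int_{t_0}^t\hat B(s)v(s)\,ds,\qquad Y_t=y+h(y,z)\,w(t).$$
Suppose $w(t_1)=b$ and $Y_t\in\mathcal G$ for every $t$. Then $u=(h\circ Y_t^{-1})\,v(t)$ has flow $Y_t$ and all the stated properties. It remains to choose $v$.

Choose $v_0$ with $\hat B(\tau)v_0=b$. Start with $v$ equal to $v_0$ times a nonnegative bump of integral one, concentrated just to the right of $\tau$.

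In case a), rescaling $v$ makes $w$ traverse the segment $[0,b]$. Then $Y_t$ is a convex combination of the identity and $g$. It is an increasing diffeomorphism on each line parallel to $b$, so it belongs to $\mathcal G$.

In case b), as the bump concentrates, $w$ stays arbitrarily close to $[0,b]$ and $w(t_1)\to b$. The values of $w(t_1)$ over all inputs $v$ form a linear subspace, which therefore contains $b$. Using fixed inputs that produce a basis of this subspace, we correct $v$ by a term tending to zero so that $w(t_1)=b$ exactly. Now $Dh$ is bounded, and $1+Dh\,w$ has a positive lower bound for $w$ near $[0,b]$. Hence $DY_t$ has a bounded inverse, and Hadamard's global inverse function theorem gives $Y_t\in\mathcal G$. ∎

An *angle field* is a smooth function $\alpha:\mathbb R^n\to\mathbb R$. For fixed $z$, its *leaves* are the orbits of the planar vector field $(-\sin\alpha,\cos\alpha)$. A *coordinate* for $\alpha$ is a smooth function $\phi:\mathbb R^n\to\mathbb R$ with two properties:

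- $D\phi=\mu\,c(\alpha)$ for a positive function $\mu$;
- for every $z$ and every $q\in\mathbb R$, the set $\{\phi(\cdot,z)=q\}$ is exactly one leaf.

For example, $c(\gamma)g$ is a coordinate for $a_g(\gamma)$ whenever $g\in\mathcal G$. Given the target $f$, we use the compact exhaustion
$$E_0=\emptyset,\qquad E_j=\{(y,z):|f(y,z)|\le j,\ |z|\le j\},\quad j\ge1.$$
The next two lemmas are proved in the Appendix.

**Lemma 2.** *If $\alpha$ is constant outside a compact set, it has a coordinate $\phi$ with $\mu$ and $1/\mu$ bounded. If also $\alpha=a_f(\gamma)$ on $E_{j+1}$, this coordinate can be chosen equal to $c(\gamma)f$ on $E_j$.*

**Lemma 3.** *Let $\alpha,\alpha'$ be angle fields with $0<\alpha'-\alpha<\pi$. Let $g\in\mathcal G$ and $0<\gamma'-\gamma<\pi$. Suppose that, for each $z$, there are arbitrarily large $r$ such that $\alpha=a_g(\gamma)$ and $\alpha'=a_g(\gamma')$ near the boundary of*
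$$Q_r=\{y:|c(\gamma)g(y,z)|\le r,\ |c(\gamma')g(y,z)|\le r\}.$$
*Then both fields have coordinates, and $(\phi,\phi')\in\mathcal G$ for every choice of coordinates $\phi$ for $\alpha$ and $\phi'$ for $\alpha'$.*

The boundary hypothesis holds, with $g$ the identity, if both fields are constant outside a compact set.

Coordinates produce slides as follows. Let $\gamma_{i+1}-\gamma_i\in(0,\pi)$. Suppose $\phi_1=c_1y$ and $(\phi_i,\phi_{i+1})\in\mathcal G$ for each $i$. Define
$$Y_0=y,\qquad Y_i=\begin{bmatrix}c_i\\c_{i+1}\end{bmatrix}^{-1}\begin{bmatrix}\phi_i\\ \phi_{i+1}\end{bmatrix}\in\mathcal G .\tag{8}$$
Since $c_iY_{i-1}=\phi_i=c_iY_i$, the map $Y_i\circ Y_{i-1}^{-1}$ is a slide along $\ker c_i$. If the sequence ends with $\phi_k=c_kf$, then $f\circ Y_{k-1}^{-1}$ is a slide along $\ker c_k$. In that case $f$ is a composition of $k$ slides.

The advantage of angle fields is that the constraints $0<\alpha_{i+1}-\alpha_i<\pi$ are convex. Different solutions can therefore be joined by a partition of unity.

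## V. Global Reachability Analysis of the Flow Map

We prove Theorem 1 in this section. The first two lemmas give its necessary conditions.

**Lemma 4.** *Suppose $\nu<\infty$, and fix a chain of length $\nu$. There is a partition $0=t_0<\dots<t_\nu=T$ such that $\tau_i\in(t_{i-1},t_i)$ and $c_i\hat B(t)=0$ at all continuity times in $(t_{i-1},t_i)$.*

*Proof.* If $\hat B$ had rank two at a continuity time, it would have rank two on an interval, and then $\nu=\infty$. So its range is zero or a line. Write $\ell_i=\ker c_i$.

Between $\tau_i$ and $\tau_{i+1}$, no line other than $\ell_i,\ell_{i+1}$ occurs, and no occurrence of $\ell_{i+1}$ precedes one of $\ell_i$. Either event would give a longer chain. For the same reason, only $\ell_1$ occurs before $\tau_1$, and only $\ell_\nu$ occurs after $\tau_\nu$. Let $t_i$ be the supremum of the occurrences of $\ell_i$ in $[\tau_i,\tau_{i+1})$. Continuity at $\tau_i$ and $\tau_{i+1}$ gives $\tau_i<t_i<\tau_{i+1}$. ∎

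**Lemma 5.** *Let $M(t)$ be a continuous path of invertible $2\times2$ matrices with $M(0)=I_2$. Let $\theta(t)$ be its rotation angle and $a(t,\gamma)$ the argument of $c(\gamma)M(t)$, continued from $\theta(0)=0$ and $a(0,\gamma)=\gamma$. Suppose $c(\gamma_i)M(t)$ is constant on $[t_{i-1},t_i]$, where $0=t_0<\dots<t_k=T$ and $\Delta_i=\gamma_{i+1}-\gamma_i\in(0,\pi)$. Then*
$$0\le a(T,\gamma_k)-\gamma_1\le(k-1)\pi,\tag{9}$$
*with strict inequalities if $k\ge2$, and*
$$-\sum_{i<k}(\pi-\Delta_i)-\frac\pi2<\theta(T)<\sum_{i<k}\Delta_i+\frac\pi2 .\tag{10}$$

*Proof.* Since $a(t_i,\gamma_i)=a(t_{i-1},\gamma_i)$,
$$a(T,\gamma_k)-\gamma_1=\sum_{i<k}\big[a(t_i,\gamma_{i+1})-a(t_i,\gamma_i)\big].$$
Each term lies in $(0,\pi)$ by (5). This proves (9), and (4) then gives (10). ∎

The next proposition is the main construction. It uses infinitely many slides, of which only finitely many act on any compact set.

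**Proposition 1.** *Let $(\tau_i,\gamma_i)_{i\ge1}$ be an infinite chain, let $t^*=\lim\tau_i$, and let $f\in\mathcal G$. Suppose that*

*i) $\sum\Delta_i=\infty$ or $\theta_f$ is bounded above, and*

*ii) $\sum(\pi-\Delta_i)=\infty$ or $\theta_f$ is bounded below.*

*Then $f$ is realized on $[\tau_1,t^*]$.*

*Proof.* At least one of the two series diverges. If the first converges, choose the branch with $\theta_f\le-\pi/2$ everywhere. If the second converges, choose it with $\theta_f\ge\pi/2$ everywhere. If both diverge, choose any branch.

For each $j\ge1$, compactness of $E_{j+1}$ gives $k_j>j$ such that
$$\frac\pi2-\sum_{i=j}^{k_j-1}(\pi-\Delta_i)\le\theta_f\le\sum_{i=j}^{k_j-1}\Delta_i-\frac\pi2\quad\text{on }E_{j+1}.$$
By (4), it follows that
$$0<a_f(\gamma_{k_j})-\gamma_j<(k_j-j)\pi\quad\text{on }E_{j+1}.\tag{11}$$
Set $\alpha_i^j=\gamma_i$ for $i\le j$ and $\alpha_i^j=a_f(\gamma_i)$ for $i\ge k_j$. Between these indices, interpolate linearly in $i$. By (5) and (11), every increment $\alpha^j_{i+1}-\alpha^j_i$ lies in $(0,\pi)$ on $E_{j+1}$.

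Take a smooth partition of unity $(\rho_j)_{j\ge1}$ with $\operatorname{supp}\rho_j\subset E_{j+1}\setminus E_{j-1}$, and put
$$\alpha_i=\sum_j\rho_j\,\alpha_i^j.\tag{12}$$
These fields have the following properties.

- $\alpha_1=\gamma_1$ and $0<\alpha_{i+1}-\alpha_i<\pi$ everywhere.
- For each $i$, $\alpha_i=\gamma_i$ outside $E_i$.
- For each $l$, $\alpha_i=a_f(\gamma_i)$ on $E_l$ for all large $i$.

Let $\phi_1=c_1y$. For $i\ge2$, choose coordinates $\phi_i$ by Lemma 2. By the third property, this can be done so that, for each $l$, we have $\phi_i=c_if$ on $E_l$ for all large $i$. Lemma 3 gives $(\phi_i,\phi_{i+1})\in\mathcal G$. The maps (8) thus satisfy
$$Y_i=f\ \text{ on }E_l\quad\text{for all large }i.\tag{13}$$

For fixed $i$, the rows $D\phi_i$ and $D\phi_{i+1}$ are bounded. Their determinant is $\mu_i\mu_{i+1}\sin(\alpha_{i+1}-\alpha_i)$. It has a positive lower bound, because the sine is positive and is constant outside a compact set. Hence each $DY_i$ is bounded and has a bounded inverse. Lemma 1b) realizes the slide $Y_i\circ Y_{i-1}^{-1}$ on $[\tau_i,\tau_{i+1}]$.

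Concatenate these feedbacks, and set $u=0$ at $t^*$. By (13), all but finitely many of the slides fix the set $\{|y|\le l,\ |z|\le l\}$ pointwise. So $u$ vanishes on that set for $t$ near $t^*$, and $u$ and its spatial derivatives are jointly continuous. By (13) again, the trajectory starting at $(y,z)$ arrives at $(f(y,z),z)$ before $t^*$ and stays there. The flow map is onto at each $t<t^*$, and it equals $f$ at $t^*$. Every pair of a time and a state therefore lies on one of these trajectories, and the feedback is admissible. ∎

With finitely many slides, we cannot postpone work on distant points. Instead, we alternate between two sequences of angle fields on distant annuli.

**Proposition 2.** *Let $\gamma_1,\dots,\gamma_k$ have increments in $(0,\pi)$. If $f\in\mathcal G$ and $\operatorname{osc}\theta_f\le(k/2-5)\pi$, then $f=g_k\circ\dots\circ g_1$, where $g_i$ is a slide along $\ker c_i$.*

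*Proof.* Let $\delta=a_f(\gamma_k)-\gamma_1$, $l=\lceil k/2\rceil$, and $\varepsilon=\pi/k$. By (4), $\operatorname{osc}\delta\le\operatorname{osc}\theta_f+\pi$. Choose the branch with $\pi\le\inf\delta<3\pi$. Then
$$\pi\le\delta<(k/2-1)\pi\le\pi\min(l-1,\,k-l).\tag{14}$$

Define two sequences of angle fields, both running from $\gamma_1$ at $i=1$ to $a_f(\gamma_k)$ at $i=k$. Put
$$\alpha_i^0=\gamma_1+(i-1)\varepsilon\quad(i\le l),\qquad \alpha_i^1=a_f\big(\gamma_k-(k-i)\varepsilon\big)\quad(i\ge l),$$
and fill in the remaining terms of each sequence with equal increments. In each sequence, the sum of these equal increments lies in $(\delta-\pi,\delta)$. For the second sequence this follows from (5). By (5) and (14), all increments of both sequences lie in $(0,\pi)$.

Fix $\Lambda>1/\sin(\varepsilon/2)$. Let $w_j=y$ for odd $j$ and $w_j=f$ for even $j$. Choose $r_j\to\infty$ recursively so that the compact sets
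$$Z_j=\{|z|\le j,\ r_j\le|w_j|\le\Lambda r_j\}$$
are pairwise disjoint and form a locally finite family. There is then a smooth $\beta:\mathbb R^n\to[0,1]$ that is zero on the odd $Z_j$ and one on the even $Z_j$. Put
$$\alpha_i=(1-\beta)\alpha_i^0+\beta\alpha_i^1 .$$

Lemma 3 applies to each pair $(\alpha_i,\alpha_{i+1})$, with $g$ the identity if $i<l$ and $g=f$ if $i\ge l$. Indeed, in both cases $\gamma'-\gamma=\varepsilon$, so the boundary of $Q_r$ lies in $\{r\le|g|\le r/\sin(\varepsilon/2)\}$. For $r$ slightly above $r_j$, and large $j$ of the right parity, this lies inside $Z_j$.

Take $\phi_1=c_1y$, $\phi_k=c_kf$, and arbitrary coordinates for the other fields. Then (8) gives the factorization. ∎

*Proof of Theorem 1.* For b), Proposition 2 and Lemmas 4 and 1a) give sufficiency. Conversely, let $F$ be reachable, and apply Lemma 5 to the $y$-Jacobian of the flow of (3), with the partition of Lemma 4. This gives (7), and (4) then gives $\operatorname{osc}\theta_f\le\nu\pi$.

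We turn to necessity in a). Suppose one of $\Theta^\pm$ is finite. Then $\hat B$ has rank at most one at its continuity times, since otherwise chains could alternate between two perpendicular lines indefinitely. Along any trajectory, the $y$-Jacobian of the flow solves $\dot M=\hat BKM$ with $K$ piecewise continuous.

Approximate $M$ uniformly by Euler polygons, freezing $\hat BK$ at a continuity time inside each step. On each step, either the polygon is constant or its product with a row annihilating the input line is constant. Absorb the steps with $\hat B=0$ into their neighbors, and merge consecutive steps with the same line. Lemma 5 then applies with a chain. Passing to the limit in (10) gives
$$-\Theta^--\pi/2\le\theta_f\le\Theta^++\pi/2$$
for the branch obtained by continuation in time. This proves necessity.

For sufficiency, define $\Theta^\pm(J)$ for an open interval $J$ by using only chains with times in $J$. If a point splits $J$ into $J'$ and $J''$, then
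$$\Theta^\pm(J)\le\Theta^\pm(J')+\Theta^\pm(J'')+2\pi.$$
Suppose $\Theta^+=\infty$. By compactness, there is a time $t^*$ and a side of it such that $\Theta^+(J)=\infty$ for every open one-sided neighborhood $J$ on that side. Call this a *positive side*. Define a *negative side* in the same way using $\Theta^-$.

We claim that the following maps are realized within any neighborhood on such a side:

- on a positive side, every $f$ with $\theta_f$ bounded below;
- on a negative side, every $f$ with $\theta_f$ bounded above;
- on a side that is both positive and negative, every $f\in\mathcal G$.

On a left side, concatenate successively later finite chains, each contributing at least one to the relevant sum. In the third case, alternate between the two sums. At a junction, delete a repeated line if there is one, and shift the later angles by a multiple of $\pi$. Proposition 1 applies to the resulting infinite chain.

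On a right side, reverse time. This exchanges $\Theta^+$ and $\Theta^-$, and it replaces $f$ by $f^{-1}$, whose angle has the opposite sign by (6). The claim follows.

It remains to treat the case of a positive side and a different negative side. Choose disjoint neighborhoods on these sides. Let $\sigma=1$ if the positive one comes first, and $\sigma=-1$ otherwise. Choose a smooth function $\varrho$ with $\varrho(|y|^2+|z|^2)\ge|\theta_f(y,z)|$, and put
$$g(y,z)=R_{\sigma\varrho(|y|^2+|z|^2)}\,y .$$
Then $g\in\mathcal G$ and $Dg=R_{\sigma\varrho}\big(I_2+2\sigma\varrho'R_{\pi/2}\,yy^{\mathsf T}\big)$. The second factor has determinant one and trace two. Since $\operatorname{tr}(R_\theta P)=\cos\theta\operatorname{tr}P$, we obtain
$$|\theta_g-\sigma\varrho|<\pi/2.\tag{15}$$
Thus $\sigma\theta_g$ is bounded below, and $\sigma\theta_{f\circ g^{-1}}$ is bounded above by (6). Realize $g$ on the first neighborhood and $f\circ g^{-1}$ on the second. ∎

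*Proof of Corollary 1.* Take $U=I_2$, so that $\hat B(t)=e^{-At}b$ and
$$\det\big[\hat B\ \ \dot{\hat B}\big]=\det(e^{-At})\det[Ab\ \ b]\ne0 .$$
The input line turns strictly monotonically through a finite total angle. Hence $\nu=\infty$. If $\det[Ab\ \ b]>0$, it turns counterclockwise, and its total angle bounds $\Theta^+$. Otherwise that angle bounds $\Theta^-$.

Since $f=e^{-AT}F$, the difference $\theta_f-\theta_F$ is bounded by (6). Theorem 1 gives the criterion. For smooth coefficients, the feedbacks in Lemma 1 and Proposition 1 are smooth in $(t,x)$. ∎

**Remark 1.** For the double integrator, a control is obtained in four steps. First, take any increasing sequence $\tau_i$ in $(0,T)$ and set $\gamma_i=\arctan\tau_i$. Second, form the fields (12). Third, integrate their leaves to obtain the coordinates of Lemma 2. Finally, realize the slides defined by (8) using Lemma 1.

## VI. Reachability Analysis on Compact Sets

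*Proof of Theorem 2.* Suppose i) holds. Given a ball, choose a feedback that reaches $F$ on a larger ball. The gains $K(t;x)=\partial_xu(t,X_t(x))$ verify ii).

Suppose ii) holds and $\nu<\infty$. In the coordinates of (3), the state transition matrix has the block form
$$\begin{bmatrix}M(t;x)&*\\0&I_{n-2}\end{bmatrix},\qquad M(T;x)=Df .$$
By Lemma 4, $c_iM$ is constant on $[t_{i-1},t_i]$. Since $M$ is continuous in $(t,x)$, Lemma 5 shows that on each ball about the origin some branch of $a_f$ satisfies (7). Only finitely many branches satisfy (7) at the origin. One of them therefore works on arbitrarily large balls, and iii) follows.

Next, suppose $\nu<\infty$ and (7) holds. We reach $f$ on $E_j$, for an arbitrary $j$. Choose a smooth compactly supported $\beta:\mathbb R^n\to[0,1]$ equal to one on $E_{j+2}$. Put
$$\delta=\beta\big(a_f(\gamma_\nu)-\gamma_1\big)+(1-\beta)(\gamma_\nu-\gamma_1),\qquad \alpha_i=\gamma_1+\frac{i-1}{\nu-1}\,\delta.\tag{16}$$
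These fields are constant outside a compact set, and their increments lie in $(0,\pi)$. Choose coordinates by Lemma 2, with $\phi_1=c_1y$ everywhere and $\phi_\nu=c_\nu f$ on $E_{j+1}$. By Lemmas 3, 4, and 1a), the map $Y_{\nu-1}$ in (8) is realized on $[0,t_{\nu-1}]$.

Use orthonormal coordinates $(p,q)$ in the $y$-plane, with $q=c_\nu y$. On $\{|y|,|z|\le j+1\}$, the map $G=Y_{\nu-1}\circ f^{-1}$ has the form $(G_1,q)$, with $\partial_pG_1>0$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in that set and equal to one on $\{|y|,|z|\le j\}$. Then
$$S(p,q,z)=\Big(G_1(0,q,z)+\int_0^p\big(\chi\,\partial_pG_1+1-\chi\big)(s,q,z)\,ds,\ \ q\Big)$$
is a slide along $\ker c_\nu$ that agrees with $G$ on the smaller set. Realize $S^{-1}$ on the last phase by Lemma 1a). The resulting map $S^{-1}\circ Y_{\nu-1}$ equals $f$ on $E_j$, which proves i).

If $F$ is affine outside a compact set, then $a_f(\gamma_\nu)$ is already constant outside a ball. Use (16) with $\beta\equiv1$, and take $\phi_\nu=c_\nu f$. Lemma 3 and (8) express $f$ as a composition of $\nu$ slides, so $F$ is reachable.

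Finally, suppose $\nu=\infty$. Every $f\in\mathcal G$ is smoothly isotopic to the identity within $\mathcal G$. To see this, first use $f(y,sz)$ to reach $f_0=f(\cdot,0)$. Then use $s^{-1}(f_0(sy)-f_0(0))+sf_0(0)$ to reach a linear map, and join that map to $I_2$.

Cut off the vector field generating this isotopy outside a compact set containing the trajectories of $E_j$. Its time-one map $g\in\mathcal G$ equals $f$ on $E_j$ and is the identity outside a compact set. So $\theta_g$ is bounded, and Theorem 1a) realizes $g$. This proves i). If $F$ is affine outside a compact set, then $\theta_f$ itself is bounded, and Theorem 1a) applies directly. ∎

## VII. Factorization Into Brenier Maps

In this section $n=2$. The link between slides and Brenier maps is the following lemma, proved in the Appendix.

**Lemma 6.** *Every slide of the plane along a coordinate axis is a composition of at most $60$ Brenier maps.*

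*Proof of Theorem 3.* Suppose $f$ is a composition of $N$ Brenier maps. Then $c(0)Df$ is obtained from $c(0)$ by $N$ multiplications by positive definite matrices, each continuous in the base point. It therefore has a continuous argument of modulus less than $N\pi/2$. By (4), $\operatorname{osc}\theta_f\le(N+1)\pi$.

Conversely, suppose $\theta_f$ is bounded. Apply Proposition 2 with $\gamma_i=i\pi/2$ and $k=\lceil2\operatorname{osc}\theta_f/\pi\rceil+10$. It expresses $f$ as a composition of $k$ slides along the coordinate axes. Lemma 6 gives $N\le60k\le40\operatorname{osc}\theta_f+660$. ∎

*Proof of Corollary 2.* The preceding proof shows that ii) implies i) and that i) implies iii). Lemma 6 shows that iii) implies ii). By Corollary 1 and (6), statement iv) says that $\theta_f$ is bounded both above and below. ∎

## VIII. Examples

### A. An irreversible maneuver

For the double integrator, let $F(x)=R_{-|x|^2}\,x$. By (15) and Corollary 1, $F$ is reachable in every positive time. Its inverse is reachable in no time. By Theorem 2, the inverse is nevertheless exactly reachable on every compact set.

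### B. Finitely many phases

Let $n=2$ and $A=0$, and let $B$ alternate between $e_1$ and $e_2$ on $\nu$ consecutive intervals. For $\nu\ge10$, the five-subinterval hypothesis of [4] holds, so every linear map of positive determinant is reachable. However, consider a compactly supported twist that rotates a disc through an angle greater than $\nu\pi$. It is not reachable, by Theorem 1b). Thus, in the plane, no fixed number of controllable subintervals guarantees nonlinear controllability.

For $\nu=2$, with $B=e_1$ first, condition (7) reads $\partial F_1/\partial x_1>0$. The diffeomorphism
$$F(x)=(x_2+\arctan x_1,\,-x_1)$$
satisfies it, so $F$ is reachable on every compact set. If $F$ were reachable globally, the flow map at the switching time would be $(x_2+\arctan x_1,\,x_2)$. This map is not onto, so $F$ is not reachable.

### C. Failure of the Jacobian test in higher rank

Let $n\ge3$, $A=0$, and $T=3$. Let $B=I_n-e_1e_1^{\mathsf T}$ on $[1,2]$, and $B=e_1e_1^{\mathsf T}$ otherwise. The Gramian has rank $n$. Consider the orientation-preserving diffeomorphism
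$$F(x)=(-x_1,\ -x_2+\cos x_1,\ x_3+\sin x_1,\ x_4,\dots,x_n),$$
with Jacobian $J(x)$.

The vector $Je_1$ is never parallel to $e_1$, so neither is $v=J^{-1}e_1$. The row $\xi=(e_1+v/|v|)^{\mathsf T}$ thus satisfies $\xi e_1>0$ and $\xi v>0$. Obtain $M_1$ from $I_n$, and $M_2$ from $J$, by replacing the first row with $\xi$. Both matrices have positive determinant.

In the first phase, interpolate linearly from $I_n$ to $M_1$. In the last phase, interpolate linearly from $M_2$ to $J$. The matrix $L(x)=M_2M_1^{-1}$ lies in the connected group of matrices with positive determinant and first row $e_1^{\mathsf T}$. In the middle phase, multiply $M_1$ on the left by a fixed smooth path from $I_n$ to $L(0)$ in this group, followed by the path $L(sx)$, $0\le s\le1$. For the resulting path $M$, the gain $K=\dot MM^{-1}$ satisfies $BK=K$. Hence $F$ passes the Jacobian test.

Yet $F$ is not reachable even on $\{0,2\pi e_1\}$. The difference $d(t)$ of the two trajectories could never vanish, and it would satisfy $d(0)=2\pi e_1$ and $d(3)=-2\pi e_1$. The first phase forces $d_1(1)>0$, and the last forces $d_1(2)<0$. But $d_1$ is constant in the middle phase.

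## IX. Concluding Remarks

When the Gramian has rank two, the state transition matrices decide nonlinear reachability on compact sets. With infinitely many input phases, the only possible global obstruction for a compatible map is a one-sided bound on its rotation angle. A two-sided bound on the same angle characterizes Ballantine factorizations in the plane.

Two questions are not settled here. For finitely many phases and targets that are not affine at infinity, Theorem 1b) leaves a factor of two between the necessary and sufficient bounds. In higher rank, Section VIII-C shows that a criterion valid for all LTV systems must involve more than the Jacobian test.

## References

[1] R. W. Brockett, "Optimal control of the Liouville equation," *AMS/IP Stud. Adv. Math.*, vol. 39, pp. 23–35, 2007.

[2] M. Abdelgalil and T. T. Georgiou, "Collective steering in finite time: Controllability on $\mathrm{GL}^+(n,\mathbb R)$," *IEEE Trans. Autom. Control*, 2025; arXiv:2411.18766.

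[3] C. S. Ballantine, "Products of positive definite matrices. III," *J. Algebra*, vol. 10, pp. 174–182, 1968.

[4] F. Liu, Y. Zhang, and P. Tsiotras, "Reachability analysis of the state transition and state covariance matrices for an LTV system," arXiv:2604.24691, 2026.

[5] A. Hindawi, J.-B. Pomet, and L. Rifford, "Mass transportation with LQ cost functions," *Acta Appl. Math.*, vol. 113, pp. 215–229, 2011.

[6] Y. Chen, T. T. Georgiou, and M. Pavon, "Optimal transport over a linear dynamical system," *IEEE Trans. Autom. Control*, vol. 62, pp. 2137–2152, 2017.

[7] M. Raginsky, "Some remarks on controllability of the Liouville equation," arXiv:2404.14683, 2024.

[8] A. A. Agrachev and M. Caponigro, "Controllability on the group of diffeomorphisms," *Ann. Inst. H. Poincaré C*, vol. 26, pp. 2503–2509, 2009.

[9] K. Beauchard and E. Pozzoli, "Small-time controllability of affine systems and quadratic Lie brackets," arXiv:2611.02293, 2026.

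[10] M. Abdelgalil and T. T. Georgiou, "A Ballantine-type factorization of diffeomorphisms," arXiv:2609.06180, 2026.

[11] H. G. Eggleston, "A property of plane homeomorphisms," *Fund. Math.*, vol. 42, pp. 61–74, 1955.

[12] S. Smale, "Diffeomorphisms of the 2-sphere," *Proc. Amer. Math. Soc.*, vol. 10, pp. 621–626, 1959.

[13] A. Haefliger and G. Reeb, "Variétés (non séparées) à une dimension et structures feuilletées du plan," *Enseign. Math.*, vol. 3, pp. 107–125, 1957.

[14] J. Moser, "Monotone twist mappings and the calculus of variations," *Ergodic Theory Dynam. Systems*, vol. 6, pp. 401–413, 1986.

## Appendix

We use two classical consequences of Poincaré–Bendixson theory for a smooth planar vector field without zeros; see [13].

- **(P1)** An orbit crosses an embedded transversal arc at most once.
- **(P2)** Each half-orbit eventually leaves every compact set and does not return.

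*Proof of Lemma 2.* Let $\alpha=\gamma_0$ outside a compact subset of $\{|y|<r,\ |z|<r\}$. Let $b_0=(-\sin\gamma_0,\cos\gamma_0)^{\mathsf T}$, and let $\ell$ be the transversal line $b_0^{\mathsf T}y=-2r$.

By (P2), every leaf, followed backward, eventually becomes a straight half-line in the direction $-b_0$. The field is constant on the half-plane $b_0^{\mathsf T}y<-r$, so the leaf meets $\ell$. It does so exactly once, by (P1). The flow therefore gives a diffeomorphism $\ell\times\mathbb R\to\mathbb R^2$ that depends smoothly on $z$. Define $\phi$ on each leaf as the value of $c(\gamma_0)y$ at its intersection with $\ell$. This is a coordinate.

Where $\alpha$ is locally constant, $\mu$ is constant along leaves. Follow the leaf backward from a point outside $C=\{|y|,|z|\le r\}$. If it never meets $C$, then $\mu=1$ at that point. Otherwise $\mu$ equals its value where the leaf first meets $C$. As $C$ is compact, $\mu$ and $1/\mu$ are bounded.

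Now suppose $\alpha=a_f(\gamma)$ on $E_{j+1}$. In the chart $f(\cdot,z)$, the leaves cut this set in parallel chords of a disc. Hence $\phi=\eta(c(\gamma)f,z)$ there, where
$$\eta(q,z)=\phi\big(f^{-1}(q\,c(\gamma)^{\mathsf T},z),z\big)$$
and $\eta_q>0$ for $|q|,|z|\le j+1$. Take a smooth cutoff $\chi$ with values in $[0,1]$, supported in this range and equal to one for $|q|,|z|\le j$. Put
$$\tilde\eta(q,z)=\eta(0,z)+\int_0^q(\chi\eta_q+1-\chi)(s,z)\,ds .$$
The derivative $\tilde\eta_q$ is positive, and it equals one outside a compact set. Replacing $\phi$ by $\tilde\eta(\cdot,z)^{-1}\circ\phi$ gives the required coordinate. ∎

*Proof of Lemma 3.* Fix $z$. In the chart $g(\cdot,z)$, the set $Q_r$ is a parallelogram. Near its boundary, the leaves of $\alpha$ are straight, equally oriented, and parallel to two of its sides. By (P2), a leaf through an interior point reaches the boundary in both directions. It must exit forward through the interior of one specified transversal side, and backward through the opposite side. The leaves of $\alpha'$ similarly join the other two sides. Since $r$ can be arbitrarily large, we obtain two facts:

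1. Any two leaves of $\alpha$ meet the interior of a common compact transversal arc. The same holds for $\alpha'$.
2. Every leaf of $\alpha$ meets every leaf of $\alpha'$.

We now construct a coordinate for $\alpha$. Let $\mathcal L$ be the set of pairs consisting of a value of $z$ and a leaf, with the quotient topology from $\mathbb R^n$. The quotient map is open, so $\mathcal L$ is second countable.

A compact arc transversal at $z_0$ remains transversal for $z$ in a neighborhood $V$ of $z_0$. By (P1) and the flow-box theorem, the product of $V$ and the interior of the arc is a chart of $\mathcal L$. The transition maps are smooth by the implicit function theorem. Points of $\mathcal L$ with different $z$ are separated by the projection to $z$. By fact 1, any two points with the same $z$ lie in one chart. Thus $\mathcal L$ is a Hausdorff smooth manifold, and its projection to $z$ is a submersion.

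Each fiber $\mathcal L_z$ is a connected one-dimensional manifold, oriented by $c(\alpha)$. It is not a circle. Otherwise the quotient map $\mathbb R^2\to S^1$ would lift to $\mathbb R$. The lift would be constant on leaves, and it would give a continuous section of the covering $\mathbb R\to S^1$, which is impossible. So each fiber is a line.

Choose a complete Riemannian metric on $\mathcal L$, and let $W$ be the positively oriented unit vector field tangent to the fibers. Its flow is complete and acts freely and transitively on each fiber. Over a small set $V$ of values of $z$, the flow time from a local section is a smooth function whose derivative along $W$ is one. Join these functions by a partition of unity in $z$. The result still has derivative one along $W$, so it maps each fiber diffeomorphically onto $\mathbb R$. Its pullback to $\mathbb R^n$ is a coordinate for $\alpha$. The same argument applies to $\alpha'$.

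Finally, let $\phi,\phi'$ be any coordinates. The Jacobian determinant of $(\phi,\phi')$ is $\mu\mu'\sin(\alpha'-\alpha)>0$. For fixed $z$, this map is onto by fact 2. It is injective because $\phi'$ is strictly monotone along each leaf of $\alpha$. ∎

*Proof of Lemma 6.* Inverses and orthogonal conjugates of Brenier maps are Brenier maps. We may therefore assume that the slide is vertical, $g(p,q)=(p,\kappa(p,q))$, with $\kappa_q>0$.

*Step 1: a product of two Brenier maps.* Let $\psi$ be smooth, with $\nabla^2\psi\succeq\frac12I_2$. Then $\nabla\psi$ is a Brenier map, and
$$(p,\ q+\psi_q)=\big[(\nabla\psi)^{-1}+\operatorname{diag}(0,1)\big]\circ\nabla\psi .\tag{17}$$
The left side is a diffeomorphism, so the map in brackets is one too. Its Jacobian is symmetric positive definite. Thus (17) is a composition of two Brenier maps.

*Step 2: four factors suffice if $\kappa(p,q)=q$ for $|q|\ge r(p)$, where $r$ is smooth and positive.* Choose a smooth, odd, nondecreasing function $\zeta$ with $\zeta(s)=s$ on $[-1,1]$ and $\zeta=2$ on $[3,\infty)$. Choose a smooth positive convex function $\lambda(p)$ such that $\lambda(p)\kappa_q(p,q)\ge2r(p)$ for all $q$. This is possible because every locally bounded function on $\mathbb R$ has a smooth convex majorant. Define
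$$\kappa_1(p,q)=2q+\lambda(p)\,\zeta\big(q/r(p)\big),\qquad \kappa_2(p,q)=\kappa_1\big(p,\kappa(p,q)\big).$$
Since $g$ preserves $\{|q|\le r(p)\}$, both functions have $q$-derivative at least two. Both equal $2q\pm2\lambda(p)$ for $\pm q\ge3r(p)$. Put
$$\psi_i(p,q)=\int_0^q\big(\kappa_i(p,s)-s\big)\,ds+V(p).$$

Then $(\psi_i)_{qq}\ge1$. For $p$ in a bounded set, $(\psi_i)_{pq}$ is bounded uniformly in $q$. On each of the two regions $\pm q>3r(p)$, the function $\psi_i-V$ equals $q^2/2+2\lambda(p)|q|$ plus a smooth function of $p$. As $\lambda$ is convex, $(\psi_i)_{pp}-V''$ is bounded below uniformly in $q$, again for $p$ in a bounded set.

We can therefore choose $V''$ so large that $\nabla^2\psi_i\succeq\frac12I_2$. By Step 1, each map $(p,\kappa_i)$ has two Brenier factors. Hence $g=(p,\kappa_1)^{-1}\circ(p,\kappa_2)$ has four.

*Step 3: splitting a general vertical slide.* The isotopy $(1-s)\,\mathrm{id}+sg$ is generated by a vertical vector field. Call the segment from a point to its image the *track* of that point. Multiply the field by a smooth cutoff whose zeros are unbounded above and below on each vertical line. The new flow is complete, and its time-one map is a vertical slide. This slide fixes the zeros of the cutoff and the fixed points of $g$. It agrees with $g$ at every point along whose track the cutoff equals one.

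Apply this to the tracks of $C=\{|q|\le|p|+1\}$, which are bounded over bounded sets of $p$. We obtain a slide $g_1$, of the type in Step 2, such that $g'=g_1^{-1}\circ g$ fixes $C$ pointwise.

By a *strip* we mean a horizontal strip of finite positive height. The points of a strip that $g'$ moves form a bounded set. It follows that the $g'$-tracks starting in a given strip lie in a strip. Likewise, the points whose tracks meet a given strip lie in a strip. We can thus recursively choose strips $S_j$, $j\in\mathbb Z$, whose tracks lie well inside larger strips $S_j'$. We choose the $S_j'$ to be separated by gaps and to tend to $q=\pm\infty$ as $j\to\pm\infty$.

Cutting off the isotopy of $g'$ gives a slide $g_2$ that agrees with $g'$ on every $S_j$, and fixes both $C$ and the gaps. Then $g_3=g_2^{-1}\circ g'$ fixes $C$ and every $S_j$, and $g=g_1\circ g_2\circ g_3$.

*Step 4: the factors $g_2$ and $g_3$.* Let $i\in\{2,3\}$. The map $g_i$ fixes a doubly infinite sequence of strips. In the band between two consecutive strips, it moves only a bounded set. Number the bands by $j\in\mathbb Z$.

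Choose a smooth nondecreasing function $\sigma(q)$, constant on each band, such that
$$S(p,q)=(p+\sigma(q),\,q)$$
carries the moved set of band $j$ into $\{|p|\ge|j|\}$. Then $S\circ g_i\circ S^{-1}$ is a vertical slide of the type in Step 2.

Let $\Xi(p,q)=(p,\,q+\sigma(q))$, which is a Brenier map, and let $L(p,q)=(p+q,\,q)$. Direct calculation gives
$$S=\Xi^{-1}\circ L\circ\Xi\circ L^{-1}.$$
By Ballantine's theorem, $L$ and $L^{-1}$ each have five Brenier factors, so $S$ has twelve. Each of $g_2,g_3$ therefore has at most $12+4+12=28$ factors. The total for $g$ is at most $4+28+28=60$. ∎
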